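# Half-refresh Geom-SPIDER-EM is a bootstrap that corrects its own degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Geom-SPIDER-EM refreshes its statistic on half of the examples, it does not converge but fluctuates on a plateau. We identify the law of this plateau. In regular, possibly misspecified models, the true parameter is asymptotically exchangeable with the iterates, so the range of 39 consecutive epochs is an asymptotic 95% confidence interval. For models with an affine E-step, this persists when the dimension is proportional to the sample size, although the algorithm forms no Hessian, leverage or degrees-of-freedom factor. We prove that no bootstrap with i.i.d. positive weights of finite variance has this property, however it is rescaled. We also give dimension-free, finite-sample bounds on the stationary covariance.

**Keywords:** Expectation Maximization, Variance reduction, Standard errors, Bootstrap, High-dimensional inference.

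## 1. Introduction

The Expectation Maximization (EM) algorithm [3] returns an estimate with no measure of its uncertainty. The classical remedies either build and invert an information matrix [4, 5] or rerun EM on resampled data. Both are expensive when the number $n$ of examples and the dimension $q$ are large.

For estimation at this scale, Fort, Moulines and Wai introduced SPIDER-EM [2] and then Geom-SPIDER-EM [1]. The latter works by epochs of geometric length, each opened by a possibly partial refresh of the E-step. Their variant `half-geom` refreshes on $n/2$ examples. It stalls in their experiments, and they advise against it. Their analysis bounds the effect of the refresh error but does not describe it. We ask: *what is the law of the iterates once `half-geom` has stalled?*

Several earlier ideas bear on this question. Half-sample replication goes back to McCarthy [6], and intervals formed from ordered subsample estimates go back to Hartigan [7]. Randomly shifting an estimating equation is the bootstrap of [8, 9]. The closest works use the noise of an optimizer for inference. Forneron and Ng [10, 11] obtain bootstrap draws, for fixed $q$, by rescaling resampled Newton or quasi-Newton iterates, which requires a $q\times q$ conditioning matrix. Li et al. [12] replace that matrix with an inner stochastic loop, for low-dimensional models and for sparse regression.

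When $q/n$ does not vanish, the usual bootstraps fail even for least squares [13, 14, 15]. The known repairs use the regression structure explicitly, through corrected residuals, leverages or the whole hat matrix [16, 17, 18, 19], or through weights tuned to $q/n$ for a Gaussian design [14].

Our first contribution is to show that `half-geom`, with no modification and no rescaling, is a valid bootstrap in regular models (Theorem 1). The second and main contribution goes beyond fixed dimension. Each refresh is evaluated at the previous noisy iterate. For affine E-steps, this feedback restores exactly the variance that fitting removed from the residuals. We deduce finite-sample covariance bounds (Theorem 2) and asymptotically exact coverage for deterministic designs with $q$ proportional to $n$ (Theorem 3). To our knowledge, no such guarantee was known for a generic resampling scheme. The third contribution is a separation: weighted bootstraps cannot achieve this, whatever the law of their i.i.d. weights (Theorem 4).

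**Notations.** We write $x^{\otimes2}=xx^T$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the Loewner order. A linear map on symmetric matrices is *positive* if it preserves $\preceq$. Convergence in distribution is denoted by $\Rightarrow$. The integer $n$ is even.

## 2. Half refreshes in the expectation space

As in [1], $\bar s_i(\theta)\in\mathbb R^q$ is the conditional expectation (CE) of the sufficient statistic of example $i$, and $\mathsf T$ is the M-step. Set
$$h_i(s)=\bar s_i\circ\mathsf T(s)-s,\qquad h=n^{-1}\sum_{i=1}^nh_i .$$
The fixed points of EM are the roots of $h$.

Fix a step size $\gamma\in(0,1]$, a mini-batch size $b$ and a mean epoch length $k_{\rm in}>1$, all of which may depend on $n$. Put
$$\rho=1-1/k_{\rm in},\qquad \tau=\gamma(k_{\rm in}-1)=\gamma\rho/(1-\rho).$$

> **Algorithm 1 (`half-geom`), epoch $t\ge1$.**
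> 1. Set $s_0=S_{t-1}$. Draw $\Xi$ with $\mathbb P(\Xi=k)=(1-\rho)\rho^{k-1}$, $k\geq 1$.
> 2. Draw a uniform subset $\tilde{\mathcal B}_t$ of size $n/2$, and set $v_0=(2/n)\sum_{i\in\tilde{\mathcal B}_t}h_i(s_0)$.
> 3. For $k=1,\dots,\Xi$, draw a uniform mini-batch $\mathcal B_k$ of size $b$, with or without replacement, and set
> $$s_k=s_{k-1}+\gamma v_{k-1},\qquad v_k=v_{k-1}+b^{-1}\sum_{i\in\mathcal B_k}\{h_i(s_k)-h_i(s_{k-1})\}.$$
> 4. Return $S_t=s_\Xi$.

All draws are independent. This is [1, Algorithm 1] with $\gamma_{t,0}=0$, written in the variable $v_k=\mathsf S_{t,k+1}-\widehat S_{t,k}$. An epoch uses $n/2+2bk_{\rm in}$ CE evaluations on average and stores a constant number of vectors in $\mathbb R^q$.

Let $\varepsilon_{t,i}=1$ if $i\in\tilde{\mathcal B}_t$ and $\varepsilon_{t,i}=-1$ otherwise. The refresh error is
$$\mathcal E_t=v_0-h(s_0)=n^{-1}\sum_i\varepsilon_{t,i}h_i(S_{t-1}).\tag{1}$$

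We consider two settings. The first is local, has fixed dimension and allows misspecification.

**A1.** The functions $h_i$ are i.i.d. and continuously differentiable on a closed ball centered at $s_\star$. They satisfy $\mathbb E h_1(s_\star)=0$ and $\mathbb E[\|h_1(s_\star)\|^2+\sup\|\nabla h_1\|^2]<\infty$, the supremum being over the ball. With $H_\star=-\mathbb E\nabla h_1(s_\star)$, the spectral radius of $I-H_\star$ is less than one.

The last condition says that population EM converges linearly near $s_\star$. The sandwich covariance is $V_\star=H_\star^{-1}\operatorname{Cov}(h_1(s_\star))H_\star^{-T}$.

In the second setting the dimension is arbitrary.

**A2.** $h_i(s)=A_i^T(y_i-A_is)$, where $A_i\in\mathbb R^{d_i\times q}$ is deterministic and $\|A_i\|\le1$. The data are $y_i=A_is_\star+u_i$, with independent centered errors $u_i$ of covariance $\Lambda_i$. With $H_i=A_i^TA_i$, the matrix $H=n^{-1}\sum_iH_i$ has smallest eigenvalue $\mu>0$.

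A2 describes EM for the random-coefficient model $Z_i\sim\mathcal N(\theta,I)$, $Y_i\mid Z_i\sim\mathcal N(X_iZ_i,\Omega_i)$. There $\mathsf T$ is the identity and $(A_i,y_i)=(X_iX_i^T+\Omega_i)^{-1/2}(X_i,Y_i)$. After scaling, A2 also covers any full-rank least-squares problem, for which Algorithm 1 is PAGE [21] with a half batch.

Under A2, let $\hat s$ be the root of $h$ and $V=\operatorname{Cov}(\hat s)$. Stack the $A_i,y_i,u_i$ into $A,y,u$. Let $\Lambda=\operatorname{Cov}(u)$ and
$$\Pi=A(A^TA)^{-1}A^T,\qquad P_i=(nH)^{-1/2}H_i(nH)^{-1/2},\qquad \lambda=\Big\|\sum_iP_i^2\Big\| .$$
Since $\sum_iP_i=I$, the number $\lambda$ is at most the largest leverage $\max_i\|\Pi_{ii}\|\le 1$, where indices refer to blocks. For scalar observations with equal leverages, $\sum_iP_i^2=(q/n)I$.

## 3. The law of the plateau

Fix an integer $B\ge1$, the number of epochs retained after a burn-in of length $t_0$. The theorems are proved in the supplementary material.

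**Theorem 1.** *Assume A1. There is a neighborhood $\mathcal U$ of $s_\star$ in which $h$ has a unique root $\hat s$ with probability tending to one, and for which the following holds. If $\mathbb P(S_0\in\mathcal U)\to1$, $\gamma/b\to0$, $\tau\to\infty$ and $\log_2n\le t_0=o(n)$, then*
$$\sqrt n\,\big(s_\star-\hat s,\ S_{t_0+1}-\hat s,\ \dots,\ S_{t_0+B}-\hat s\big)$$
*converges in distribution to $B+1$ independent $\mathcal N(0,V_\star)$ vectors.*

The tuning of [1], a constant $\gamma$ with $b\asymp k_{\rm in}\asymp\sqrt n$, meets these conditions.

**Confidence intervals.** Let $\varphi$ be a real function, differentiable at $s_\star$, with $\nabla\varphi(s_\star)^TV_\star\nabla\varphi(s_\star)>0$. By the delta method, the rank of $\varphi(s_\star)$ among the $B+1$ values is asymptotically uniform. Hence
$$\mathbb P\Big(\min_{1\le j\le B}\varphi(S_{t_0+j})\le\varphi(s_\star)\le\max_{1\le j\le B}\varphi(S_{t_0+j})\Big)\longrightarrow\frac{B-1}{B+1}.\tag{2}$$
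This interval requires neither $\hat s$ nor a full E-step.

**Standard errors in any dimension.** The next result is nonasymptotic. Its second part concerns a variant suited to short epochs.

**Theorem 2.** *Assume A2 with $\Lambda=\sigma^2I$, $\sigma>0$, so that $V=\sigma^2(nH)^{-1}$. Suppose that $\lambda<1$ and $\delta<1$, where*
$$\delta=\frac{1/k_{\rm in}+2\gamma/b}{1-\lambda},\qquad \delta'=\frac1{(1-\lambda)\tau\mu}.$$

*(i) Given $y$, the chain $(S_t)$ has a unique stationary law. Its mean is $\hat s$, and its covariance $\Sigma(y)$ satisfies*
$$\frac{V}{1+\delta'}\preceq\mathbb E\,\Sigma(y)\preceq\frac V{1-\delta}.$$
*The mean squared distance between two runs that share their random draws decays at the rate $(1-\kappa)^t$, with $\kappa=(1-\lambda)(1-\delta)\tau\mu/(1+\tau\mu)$.*

*(ii) If an independent $\mathcal N(0,\sigma^2I/(n\tau))$ vector is added to $v_0$ at each refresh, the same statements hold with*
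$$V\preceq\mathbb E\,\Sigma(y)\preceq\frac V{1-\delta}.$$

In (i), the algorithm does not know $\sigma^2$. In (ii) it does, and the covariance bound no longer involves $\mu$. It holds even when an epoch is far too short to approach a fixed point.

**Coverage when $q$ is proportional to $n$.** Consider a sequence of models satisfying A2, and targets $\langle a,s_\star\rangle$ with $a\ne0$. Write $\langle a,\hat s\rangle=\sum_i\langle c_i,y_i\rangle$, where $c=A(A^TA)^{-1}a$, and set $\sigma_a^2=a^TVa$.

**A3.** For some constants $d$, $K$ and $\bar\lambda<1$:

- (a) $d_i\le d$, $\mathbb E\|u_i\|^4\le K$, $\Lambda_i\succeq I/K$ and $\lambda\le\bar\lambda$;
- (b) $\max_i\|c_i\|/\|c\|\to0$;
- (c) $\max_i\|[\Pi\Lambda(I-\Pi)]_{ii}\|\to0$.

Condition (b) is the usual condition for asymptotic normality of $\langle a,\hat s\rangle$. Condition (c) holds for every design if $\Lambda$ commutes with $\Pi$, and in particular if the error covariance is correct up to an unknown scale. It also holds under arbitrary heteroscedasticity when the leverages vanish, because $\|[\Pi\Lambda(I-\Pi)]_{ii}\|\le\|\Lambda\|\,\|\Pi_{ii}\|^{1/2}$.

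**Theorem 3.** *Assume A2 and A3. Run Algorithm 1 from a deterministic $S_0$, with $\gamma/b\to0$, $\tau\mu\to\infty$ and $t_0/\log(n+\|S_0-s_\star\|)\to\infty$. Then*
$$\sigma_a^{-1}\big(\langle a,s_\star-\hat s\rangle,\ \langle a,S_{t_0+1}-\hat s\rangle,\ \dots,\ \langle a,S_{t_0+B}-\hat s\rangle\big)\Rightarrow\mathcal N(0,I_{B+1}).$$
*In particular, (2) holds for $\varphi=\langle a,\cdot\rangle$.*

For scalar observations, any limit $q/n<1$ is allowed. Take $\gamma=1$ and $k_{\rm in}=1+b/\mu$, with $b\to\infty$ arbitrarily slowly. One draw then costs $n/2+O(b^2/\mu)$ CE evaluations.

**Comparison with weighted bootstraps.** Let $w_i$ be i.i.d. positive weights, independent of the data, with mean one and finite nonzero variance. The *weighted bootstrap* returns the root $s^*$ of $\sum_iw_ih_i$. Its *linearization* is $s^*=\hat s+(nH)^{-1}\sum_iw_ih_i(\hat s)$, whose conditional covariance is a multiple of the sandwich estimator.

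**Theorem 4.** *Fix either scheme, any such weight law and any rescaling constant $\vartheta>0$. There is a sequence of models satisfying A2 and A3, with scalar standard Gaussian errors and $q/n\to1/2$, such that $\vartheta\langle a,s^*-\hat s\rangle/\sigma_a\Rightarrow\mathcal N(0,\varrho)$ with $\varrho\ne1$.*

All these examples share the same limit of $q/n$, so tuning the weights to this limit does not help.

**Why one half.** Call an epoch *exact* if it returns the root $\hat s+H^{-1}\mathcal E_t$ of $h+\mathcal E_t$. Let $D_t$ be the block-diagonal matrix with blocks $\varepsilon_{t,i}I$. An exact epoch multiplies the residual $y-AS_{t-1}$ by $I-\Pi-\Pi D_t$. Since $\mathbb ED_t=0$ and $D_t^2=I$,
$$\mathbb E\big[(I-\Pi-\Pi D_t)(I-\Pi-\Pi D_t)^T\big]=I.\tag{3}$$
White residuals therefore stay white, for every design.

Other refresh sizes lose this property. A refresh on $m<n$ examples multiplies the covariance of $\mathcal E_t$ by $\alpha=(n-m)/m$. Suppose that $\Lambda=\sigma^2I$ and $\sum_iP_i^2=\lambda I$ with $\lambda<1$, and put $\lambda'=(n\lambda-1)/(n-1)$. By Lemma 5 below, exact epochs started at $\hat s$ satisfy $\mathbb E(S_t-\hat s)^{\otimes2}=x_tV$, where
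$$x_t=\alpha(1-\lambda')+\alpha\lambda'x_{t-1},\qquad \lim_t x_t=\frac{\alpha(1-\lambda')}{1-\alpha\lambda'}\quad\text{if }\alpha\lambda'<1.\tag{4}$$
If $\alpha\lambda'\geq1$, then $x_t\to\infty$. The limit is independent of the design only when $m=n/2$.

**Why geometric lengths.** The correction in Theorem 2(ii) is specific to memoryless epochs. Take $q=1$, $H_i\equiv\eta\in(0,1]$ and $\sigma^2=n$, and pass to the small-step limit. An epoch of duration $\mathcal T>0$, with $\mathbb E\mathcal T<\infty$, maps $x=s-\hat s$ to $e^{-\eta\mathcal T}x+(1-e^{-\eta\mathcal T})\mathcal E/\eta$. Add noise of variance $\beta$, so that $\mathbb E\mathcal E^2=\eta+\beta$, and let $U(\eta)=1-\mathbb Ee^{-\eta\mathcal T}$. The expected stationary variance equals $V=1/\eta$ if and only if
$$2(\eta+\beta)U(\eta)=(2\eta+\beta)U(2\eta).$$
If this holds for all $\eta\in(0,1]$, then $(\eta+\beta)U(\eta)/\eta$ is unchanged when $\eta$ is halved. It thus equals its limit $\beta\,\mathbb E\mathcal T$ at zero. Analyticity and $U(\infty)=1$ give $U(\eta)=\eta/(\eta+\beta)$, so $\mathcal T$ is exponential.

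**Scope.** Theorems 2 and 3 concern affine E-steps, and we make no claim for nonlinear models with $q\asymp n$. Theorem 2(ii) calibrates the covariance, not the whole law. When A3(c) fails, estimators that use $\Pi$ explicitly, such as those of [18, 19], can remain valid where Theorem 3 does not apply.

## 4. Illustration

The values in this section come from the formulas, not from simulation.

Let each of $q=n/2$ means be observed twice, with i.i.d. errors, and let the target be their sum. Then $\lambda=1/2$. In a given pair, let $\pm r$ be the residuals at $\hat s$ and $x$ the current deviation from $\hat s$. An exact epoch gives
$$x\ \longmapsto\ \tfrac12(\varepsilon_1-\varepsilon_2)\,r-\tfrac12(\varepsilon_1+\varepsilon_2)\,x .$$
Once the two signs have differed, $x=\pm r$ forever, so the iterate selects one observation from each pair. The algorithm thus recovers the stratified half-sampling of [6], although its refresh ignores the strata. The naive bootstrap is known to fail on such designs [23].

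The table gives the limiting ratio of the estimated to the true variance, from (4), (18) and Theorem 3.

| Method | Ratio |
|---|---|
| Weighted bootstrap, exponential weights | $1/3$ |
| Sandwich estimator | $1/2$ |
| Exact epochs, refresh on $3n/4$, variance divided by $\alpha$ | $3/5$ |
| Exact epochs, refresh on $n/4$ | $\infty$ |
| `half-geom` | $1$ |

The experiment of [1] uses $n=6\times10^4$, $\gamma=0.01$, $b=\sqrt n$ and $k_{\rm in}=\sqrt n/2$. This gives $\tau\approx1.2$, so its epochs are too short for (2) to be relied upon. With the same values, the variant of Theorem 2(ii) satisfies $V\preceq\mathbb E\Sigma(y)\preceq1.017\,V$ in every model of that theorem with $\lambda\le1/2$.

---

# Supplementary material

## 5. Proof of Theorem 1

We begin with two identities used throughout. Balanced signs satisfy $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i\varepsilon_j=-1/(n-1)$ for $i\ne j$. Hence, for deterministic vectors $g_i$ with average $\bar g$,
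$$\mathbb E\Big(n^{-1}\sum_i\varepsilon_ig_i\Big)^{\otimes2}=\frac1{n(n-1)}\sum_i(g_i-\bar g)^{\otimes2}.\tag{5}$$
Next, continue the inner recursion for all $k\ge1$, independently of $\Xi$. Let $\nu_k$ be the mini-batch average in Step 3 minus $h(s_k)-h(s_{k-1})$. The $\nu_k$ are martingale differences, and
$$v_k=h(s_k)+e_k,\qquad e_k=\mathcal E_t+\sum_{j=1}^k\nu_j.\tag{6}$$

**Localization.** Choose a Euclidean norm in which $\|I-H_\star\|<1$. Let $M_i(s)=s+h_i(s)$ and $M=n^{-1}\sum_iM_i$. By the uniform law of large numbers, there are constants $\mu\in(0,1)$ and $r,L>0$ such that, with probability tending to one,
$$\sup_{\mathsf K}\|\nabla M\|\le1-\mu,\qquad n^{-1}\sum_i\sup_{\mathsf K}\big(\|h_i\|^2+\|\nabla M_i\|^2\big)\le L^2,\qquad\|h(s_\star)\|\le\mu r.$$
Here $\mathsf K$ is the closed ball of radius $3r$ around $s_\star$. Let $\mathcal U$ be the concentric closed ball of radius $r$. On this event $M$ is a contraction of $\mathcal U$, and its fixed point satisfies $\|\hat s-s_\star\|\le\|h(s_\star)\|/\mu=O_{\mathbb P}(n^{-1/2})$.

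Condition on such data and on $S_0\in\mathcal U$. Replace each $M_i$ by its composition with the projection onto $\mathsf K$; we check below that this rarely changes the run. Now $M$ is a global $(1-\mu)$-contraction, so $\|h(s)\|\ge\mu\|s-\hat s\|$. By (5), $\mathbb E\|\mathcal E_t\|^2\le L^2/(n-1)$. Constants $C$ depend only on $\mu,r,L$.

**One epoch.** As in the analysis of SARAH [20], the directions $v_k$ decay. Indeed,
$$v_k=(1-\gamma)v_{k-1}+M(s_k)-M(s_{k-1})+\nu_k,\qquad \mathbb E\|\nu_k\|^2\le\frac{\gamma^2L^2}b\,\mathbb E\|v_{k-1}\|^2 ,$$
and $\|v_k-\nu_k\|\le(1-\gamma\mu)\|v_{k-1}\|$. For large $n$ we have $\gamma L^2/b\le\mu/2$, which gives $\mathbb E\|v_k\|^2\le(1-\gamma\mu/2)^k\,\mathbb E\|v_0\|^2$. By $\mathbb P(\Xi=k)\le1/k_{\rm in}$ and Doob's inequality,
$$\mathbb E\|v_\Xi\|^2\le\frac C\tau\,\mathbb E\|v_0\|^2,\qquad\mathbb E\sup_k\|e_k-\mathcal E_t\|^2\le\frac{C\gamma}b\,\mathbb E\|v_0\|^2.\tag{7}$$
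Set $a_t=\mathbb E\|h(S_t)\|^2$. Then $\mathbb E\|v_0\|^2\le a_{t-1}+C/n$, and (6) and (7) yield
$$\mathbb E\|h(S_t)+\mathcal E_t\|^2\le C(\tau^{-1}+\gamma/b)(a_{t-1}+1/n).\tag{8}$$
For large $n$ it follows that $a_t\le a_{t-1}/2+C/n$, and so $a_t\le C(2^{-t}+1/n)$.

**The projection is inactive.** We have $\|s_{k+1}-\hat s\|\le(1-\gamma\mu)\|s_k-\hat s\|+\gamma\|e_k\|$. The iterates therefore stay within $2r$ of $\hat s$, hence in $\mathsf K$, as long as all $\|e_k\|\le2\mu r$. By (7) and Markov's inequality, this fails during the first $t_0+B$ epochs with probability at most $C\{(t_0+B)/n+\gamma/b\}$, which tends to zero.

**Linearization.** We now remove the conditioning. Let $t_0<t\le t_0+B$. The bound on $a_t$ shows that $S_{t-1}$ and $S_t$ are within $O_{\mathbb P}(n^{-1/2})$ of $s_\star$. From (8), the uniform law of large numbers and (5), respectively, we obtain
$$\begin{aligned}h(S_t)+\mathcal E_t&=o_{\mathbb P}(n^{-1/2}),\\ h(S_t)&=-H_\star(S_t-\hat s)+o_{\mathbb P}(n^{-1/2}),\\ \mathcal E_t&=n^{-1}\sum_i\varepsilon_{t,i}h_i(s_\star)+O_{\mathbb P}(n^{-1}).\end{aligned}$$
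Therefore
$$\sqrt n\,(S_t-\hat s)=H_\star^{-1}n^{-1/2}\sum_i\varepsilon_{t,i}h_i(s_\star)+o_{\mathbb P}(1).$$
The same expansion holds for $\sqrt n(s_\star-\hat s)$, with all signs equal to $-1$. These $B+1$ sign vectors are independent of the data. By (5), their Gram matrix divided by $n$ tends to the identity in probability. The Lindeberg theorem, applied conditionally on the signs, concludes the proof. ∎

## 6. Proof of Theorem 2

Assume A2 and define the positive map $\Psi(X)=n^{-1}\sum_i(H_i-H)X(H_i-H)$. Since $H_i^2\preceq H_i$ and $\lambda\le1$,
$$\Psi(I)\preceq H,\qquad\Psi(H^{-1})=H^{1/2}\Big(n\sum_iP_i^2-I\Big)H^{1/2}\preceq(n-1)\lambda H.\tag{9}$$

**Lemma 5.** *Let $\Lambda=\sigma^2I$. Let $x$ be square integrable, independent of the signs, with $\mathbb E[x\mid y]=0$ and $X=\mathbb Ex^{\otimes2}$. The refresh error at $\hat s+x$ satisfies*
$$\mathbb E\mathcal E^{\otimes2}=HVH+\Psi(X-V)/(n-1).$$

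*Proof.* We have $h_i(\hat s+x)-h(\hat s+x)=h_i(\hat s)-(H_i-H)x$. Whenever $\mathbb E[x\,h_i(\hat s)^T]=0$ for all $i$, (5) gives
$$(n-1)\,\mathbb E\mathcal E^{\otimes2}=n^{-1}\sum_i\mathbb Eh_i(\hat s)^{\otimes2}+\Psi(X).$$
This applies to the given $x$. It also applies to $x=s_\star-\hat s$, because $\Pi u$ and $(I-\Pi)u$ are uncorrelated. In that case $X=V$, and $\mathcal E=n^{-1}\sum_i\varepsilon_iA_i^Tu_i$ has covariance $\sigma^2H/n=HVH$. Subtract the two identities. ∎

Let $G=I-\gamma H$ and $H_\tau=H+I/\tau$. Define the positive maps
$$\mathcal A(X)=\mathbb E[G^\Xi XG^\Xi],\qquad\mathcal C(Q)=\mathbb E[H^{-1}(I-G^\Xi)Q(I-G^\Xi)H^{-1}],$$
and set $\Gamma=H^{-1}-\mathcal A(H^{-1})$.

**Lemma 6.** *We have $\mathcal A(H^{-1})\preceq H^{-1}/(1+\tau\mu)$, $\ \mathcal C(H)\preceq H^{-1}$ and $\ \Gamma\preceq\mathcal C(H_\tau)\preceq\Gamma/\rho$.*

*Proof.* All these matrices are functions of $H$. Let $\eta$ be an eigenvalue of $H$ and $g=1-\gamma\eta\in[0,1)$. Then $1-\rho g=\rho\gamma(\eta+1/\tau)$, and
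$$\mathbb Eg^{2\Xi}\le\mathbb Eg^\Xi=\frac{(1-\rho)g}{1-\rho g}\le\frac1{1+\tau\eta}.$$
This is the first claim. The second follows from $(1-g^\Xi)^2\le1$. For the third, the formula $1-\mathbb Eg^\Xi=(1-g)/(1-\rho g)$, applied to $g$ and to $g^2$, gives
$$\frac{\mathbb E(1-g^\Xi)^2}{1-\mathbb Eg^{2\Xi}}=\frac{(1-g)(1+\rho g)}{(1+g)(1-\rho g)}=\frac\eta{\eta+1/\tau}\cdot\frac{1+\rho g}{\rho(1+g)} .$$
The last factor lies in $[1,1/\rho]$. ∎

**Lemma 7.** *There is a positive map $\mathcal J$, with $\mathcal J(H_\tau)\preceq(\gamma/b)H$, for which the following holds. Start Step 3 from $s_0=\hat s+x$ and $v_0=-Hx+\mathcal E$, where $(x,\mathcal E)$ is square integrable and independent of $\Xi$ and of the mini-batches. Then*
$$s_\Xi-\hat s=G^\Xi x+H^{-1}(I-G^\Xi)\mathcal E+\zeta,$$
*where $\mathbb E[\zeta\mid x,\mathcal E,\Xi]=0$ and $\mathbb E\zeta^{\otimes2}=\mathcal C\big(\mathcal J(\mathbb Ev_0^{\otimes2})\big)$.*

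*Proof.* By (6), $s_{k+1}-\hat s=G(s_k-\hat s)+\gamma e_k$. Summing gives the decomposition, with
$$\zeta=\sum_{j=1}^{\Xi-1}H^{-1}(I-G^{\Xi-j})\nu_j .$$
The $\nu_j$ are orthogonal martingale differences, independent of $\Xi$. Moreover $\mathbb P(\Xi>j)=\rho^j$, and given $\Xi>j$ the variable $\Xi-j$ has the law of $\Xi$. Hence $\mathbb E\zeta^{\otimes2}=\mathcal C(\sum_{j\ge1}\rho^j\,\mathbb E\nu_j^{\otimes2})$.

Let $H_{\mathcal B}=b^{-1}\sum_{i\in\mathcal B}H_i$. Then $v_k=(I-\gamma H_{\mathcal B_k})v_{k-1}$, as in the stochastic Neumann series of [22], and $\nu_k=-\gamma(H_{\mathcal B_k}-H)v_{k-1}$. Put $\mathcal K(X)=\mathbb E[(I-\gamma H_{\mathcal B})X(I-\gamma H_{\mathcal B})]$. Then $\sum_{j\ge1}\rho^j\,\mathbb E\nu_j^{\otimes2}=\mathcal J(\mathbb Ev_0^{\otimes2})$, with
$$\mathcal J(X)=\frac{\iota\rho\gamma^2}b\,\Psi\Big(\sum_{k\ge0}\rho^k\mathcal K^k(X)\Big).$$
Here $\iota=1$ for sampling with replacement and $\iota=(n-b)/(n-1)$ otherwise.

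Since $0\preceq I-\gamma H_{\mathcal B}\preceq I$, we have $\mathcal K(I)\preceq I-\gamma H$. Equivalently, $\rho\gamma H_\tau\preceq I-\rho\mathcal K(I)$. Apply $\sum_k\rho^k\mathcal K^k$ to this inequality; the right-hand side telescopes to $I$. By (9), $\mathcal J(H_\tau)\preceq(\gamma/b)\Psi(I)\preceq(\gamma/b)H$. ∎

We now prove the theorem. Set $\beta=0$ in case (i) and $\beta=1$ in case (ii), and include the added noise in $\mathcal E$. The refresh error is centered given $(x,y)$. By Lemma 7, an epoch therefore maps the second moment $X$ of $x=S_{t-1}-\hat s$ to
$$\mathcal A(X)+\mathcal C\big(N+\mathcal J(HXH+N)\big),\qquad N=\mathbb E\mathcal E^{\otimes2}.\tag{10}$$

**Stationary law.** Given $y$, the epochs are i.i.d. affine maps $x\mapsto F_tx+z_t$ with square-integrable coefficients. The map $\mathcal L(X)=\mathbb E[F_tXF_t^T]$ is (10) with $N=\Psi(X)/(n-1)$. By (9) and Lemmas 6 and 7,
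$$\mathcal L(H^{-1})\preceq H^{-1}-\Gamma+\rho^{-1}(\lambda+2\gamma/b)\,\Gamma\preceq(1-\kappa)H^{-1}.$$
The last step uses $\rho-\lambda-2\gamma/b=(1-\lambda)(1-\delta)$ and $\Gamma\succeq\tau\mu(1+\tau\mu)^{-1}H^{-1}$. This proves the stated rate, and hence uniqueness of the stationary law.

The series $\sum_jF_1\cdots F_{j-1}z_j$ converges in $L^2$, also after averaging over $y$, and its conditional law is stationary. An epoch multiplies the conditional mean by $\mathbb EG^\Xi$, whose norm is less than one. The stationary mean of $x$ is therefore zero.

**Covariance.** By scaling, take $\sigma^2=n$, so that $V=H^{-1}$. By (10) and Lemma 5, $X=\mathbb E\Sigma(y)$ solves
$$X-\mathcal A(X)=\mathcal C(Q),\qquad Q=N+\mathcal J(HXH+N),\qquad N=H+\frac\beta\tau I+\frac{\Psi(X-H^{-1})}{n-1}.$$
The map $(\mathrm{id}-\mathcal A)^{-1}=\sum_j\mathcal A^j$ is positive and sends $\Gamma$ to $H^{-1}$. By Lemma 6, for $\xi\ge0$,
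$$Q\preceq\xi H_\tau\ \text{ implies }\ X\preceq(\xi/\rho)H^{-1},\qquad Q\succeq\xi H_\tau\ \text{ implies }\ X\succeq\xi H^{-1}.\tag{11}$$

Let $\xi_+$ be the smallest number in $[1,\infty)$ with $X\preceq\xi_+H^{-1}$. By (9), $N\preceq(1-\lambda+\lambda\xi_+)H_\tau\preceq\xi_+H_\tau$. Hence $Q\preceq\{1-\lambda+(\lambda+2\gamma/b)\xi_+\}H_\tau$. The factor in braces is at least one, so (11) and minimality give
$$\rho\,\xi_+\le1-\lambda+(\lambda+2\gamma/b)\xi_+ .$$
This rearranges to $\xi_+\le1/(1-\delta)$.

Let $\xi_-$ be the largest number in $[0,1]$ with $X\succeq\xi_-H^{-1}$. By (9),
$$Q\succeq N\succeq(1-\lambda+\lambda\xi_-)(H+\beta I/\tau).$$
If $\beta=1$, (11) gives $\xi_-\ge1-\lambda+\lambda\xi_-$, so $\xi_-=1$. If $\beta=0$, use $H\succeq H_\tau/\{1+1/(\tau\mu)\}$ to get $\{1+1/(\tau\mu)\}\xi_-\ge1-\lambda+\lambda\xi_-$. This rearranges to $\xi_-\ge1/(1+\delta')$. ∎

## 7. Proof of Theorem 3

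We compare the algorithm with a chain of exact epochs started at the true parameter. Normalize $\|c\|=1$, so that $\sigma_a^2=c^T\Lambda c\in[1/K,\sqrt K]$.

For a random vector $f$, define the norm
$$|f|_*=\|\mathbb Ef^{\otimes2}\|^{1/2}=\sup_{\|w\|=1}\|\langle w,f\rangle\|_{L^2}.$$
Then $|u|_*\le K^{1/4}$. Also, $|Ax|_*^2\le\xi$ is equivalent to $\mathbb Ex^{\otimes2}\preceq\xi(nH)^{-1}$. We use two further bounds:
$$|DR|_*\le\|\mathbb ED^2\|^{1/2}|R|_*,\qquad|\Pi D_tf|_*\le\sqrt\lambda\,|f|_* .\tag{12}$$
The first holds for any random symmetric $D$ independent of $R$. The second holds for $f=Ax$ independent of $D_t$. It follows from $\Pi D_tAx=AH^{-1}n^{-1}\sum_i\varepsilon_{t,i}H_ix$, together with (5) and (9).

**Step 1: epochs are nearly exact.** Put $f_t=A(S_t-\hat s)$ and $\hat R=(I-\Pi)u$. Then $\langle a,S_t-\hat s\rangle=\langle c,f_t\rangle$ and $\langle a,s_\star-\hat s\rangle=-\langle c,u\rangle$. By (1), $AH^{-1}\mathcal E_t=\Pi D_t(\hat R-f_{t-1})$.

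Lemma 7 gives $S_t-\hat s-H^{-1}\mathcal E_t=-G^\Xi H^{-1}v_0+\zeta$. If $\mathbb Ev_0^{\otimes2}\preceq\xi H$, then by Lemmas 6 and 7 the second moment of this vector is at most $\xi\omega^2H^{-1}$, where $\omega^2=1/(\tau\mu)+\gamma/b\to0$. Hence
$$f_t=\Pi D_t(\hat R-f_{t-1})+r_t,\qquad|r_t|_*\le\omega\,|AH^{-1}v_0|_*\le\omega\,(|u|_*+2|f_{t-1}|_*).\tag{13}$$
With (12), this gives $|f_t|_*\le(\sqrt{\bar\lambda}+2\omega)|f_{t-1}|_*+C$. Also $|f_0|_*\le\sqrt n\,\|S_0-s_\star\|+C$. By the condition on $t_0$, for large $n$ we have $|f_t|_*\le C$ and $|r_{t+1}|_*\le C\omega$ for all $t\ge t_0/2$.

**Step 2: a comparison chain.** Generate the balanced signs as follows. Draw i.i.d. uniform signs $\varepsilon'_{t,i}$, then flip a uniformly chosen set of $|\sum_i\varepsilon'_{t,i}|/2$ majority signs. The corresponding matrices satisfy $\|\mathbb E(D_t-D_t')^2\|\le2n^{-1/2}$.

Fix an integer $J$ and set $t_1=t_0-J$. Define
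$$R_{t_1}=u,\qquad R_t=(I-\Pi-\Pi D'_t)R_{t-1},\qquad\tilde f_t=\hat R-R_t .$$
Then $(I-\Pi)R_t=\hat R$, and $\tilde f_t=\Pi D_t'R_{t-1}$ for $t>t_1$. Identity (3) also holds for $D'_t$, so $|R_t|_*\le|u|_*$. By (13),
$$f_t-\tilde f_t=-\Pi D_t(f_{t-1}-\tilde f_{t-1})+\Pi(D_t-D_t')R_{t-1}+r_t .$$
Using (12) and Step 1, we obtain, with $C$ independent of $J$,
$$\limsup_n\ \max_{t_0<t\le t_0+B}|f_t-\tilde f_t|_*\le C\bar\lambda^{J/2}.\tag{14}$$

**Step 3: moments of the comparison chain.** Let $t_1\le t\le t_0+B$. Constants $C_J$ may depend on $J,B,d,K$ but not on $n$. We write $\operatorname{bd}(M)$ for the block-diagonal part of a matrix $M$.

*Fourth moments.* We have $R_t=L_tu$, where $L_t$ is independent of $u$ and $\|L_t\|\le2^{J+B}$. Moreover $\mathbb E\langle w,u\rangle^4\le3K\|w\|^4$. Conditioning on $L_t$ and applying Minkowski's inequality over the rows of a deterministic matrix $M$ gives
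$$\mathbb E\|MR_t\|^4\le C_J\|M\|_F^4.\tag{15}$$

*Quadratic forms.* We claim that, for every deterministic symmetric $W$,
$$\operatorname{Var}(R_t^TWR_t)\le C_J\|W\|_F^2.\tag{16}$$
At $t=t_1$, the terms $u_i^TW_{ij}u_j$ with $i\le j$ are uncorrelated, and the variance is at most $2K\|W\|_F^2$. For the induction step, write $R=R_{t-1}$, with blocks $R^i$, and set $W'=\Pi W(I-\Pi)$ and $W''=\Pi W\Pi$. Then
$$\begin{aligned}R_t^TWR_t={}&R^T\{(I-\Pi)W(I-\Pi)+\operatorname{bd}(W'')\}R\\&-2\sum_i\varepsilon'_{t,i}\langle R^i,(W'R)^i\rangle+2\sum_{i<j}\varepsilon'_{t,i}\varepsilon'_{t,j}\langle R^i,W''_{ij}R^j\rangle .\end{aligned}$$
The matrix in braces has Frobenius norm at most $2\|W\|_F$, so the induction hypothesis applies to the first term. The terms of the two sums are orthogonal. By (15), $d_i\le d$ and the Cauchy–Schwarz inequality, their second moments add up to at most $C_J(\|W'\|_F^2+\|W''\|_F^2)$. This proves (16).

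*Means.* We have $\mathbb ER_t^{\otimes2}=(I-\Pi)\Lambda(I-\Pi)+\Pi\operatorname{bd}(\mathbb ER_{t-1}^{\otimes2})\Pi$. Thus $\Delta_t=\operatorname{bd}(\mathbb ER_t^{\otimes2})-\Lambda$ satisfies $\Delta_{t_1}=0$ and
$$\Delta_t=\operatorname{bd}\big\{\Pi\Delta_{t-1}\Pi-\Pi\Lambda(I-\Pi)-(I-\Pi)\Lambda\Pi\big\}.$$
The map $\operatorname{bd}$ does not increase the operator norm, so A3(c) gives
$$\|\Delta_t\|\le2(J+B)\max_i\|[\Pi\Lambda(I-\Pi)]_{ii}\|\to0.\tag{17}$$

**Step 4: the limit law.** Since $\Pi c=c$, we have $\langle c,\tilde f_t\rangle=\sum_i\varepsilon'_{t,i}\langle c_i,R_{t-1}^i\rangle$. Given $u$ and the earlier signs, this is a sum of independent centered terms with variance $R_{t-1}^TWR_{t-1}$, where $W=\operatorname{bd}(cc^T)$. We have
$$\operatorname{tr}W=1,\qquad\operatorname{tr}(W\Lambda)=\sigma_a^2,\qquad\|W\|_F^2=\sum_i\|c_i\|^4\to0,$$
the last by A3(b). By (16) and (17), the conditional variance is $\sigma_a^2+o_{\mathbb P}(1)$. By (15), $\sum_i\mathbb E\langle c_i,R^i_{t-1}\rangle^4\to0$.

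Lyapunov's theorem now shows that the conditional characteristic function of $\langle c,\tilde f_t\rangle/\sigma_a$ converges in probability, hence in $L^1$, to that of $\mathcal N(0,1)$. It also gives $\langle c,u\rangle/\sigma_a\Rightarrow\mathcal N(0,1)$. Conditioning successively for $t=t_0+B,\dots,t_0+1$ proves the claimed joint limit with $\tilde f_t$ in place of $f_t$. This holds for every $J$, and (14) concludes the proof as $J\to\infty$. ∎

## 8. Proof of Theorem 4

We use two families of designs, each made of $m\to\infty$ blocks. By the *ratio* we mean the variance of the normal limit of $\langle a,s^*-\hat s\rangle/\sigma_a$. Suppose, for a contradiction, that every ratio below equals $\vartheta^{-2}$.

**Unequal pairs.** Fix $p\in(0,1]$. Observe $y_{j1}=\theta_j+u_{j1}$ and $y_{j2}=\sqrt p\,\theta_j+u_{j2}$ for $j\le m$, with target $\sum_j\theta_j$. Here $q=n/2$, the largest leverage is $1/(1+p)$, and A3 holds. We have $\operatorname{Var}\hat\theta_j=1/(1+p)$. For the weighted and the linearized scheme respectively, $\theta_j^*-\hat\theta_j$ equals
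$$\Big(\frac{pw_{j2}}{w_{j1}+pw_{j2}}-\frac p{1+p}\Big)\Big(\frac{u_{j2}}{\sqrt p}-u_{j1}\Big)\qquad\text{and}\qquad\frac{p\,(w_{j2}-w_{j1})}{(1+p)^2}\Big(\frac{u_{j2}}{\sqrt p}-u_{j1}\Big).$$
These are centered and i.i.d. in $j$, so the ratios are
$$\frac{(1+p)^2}p\,\mathbb E\Big(\frac{pw_2}{w_1+pw_2}-\frac p{1+p}\Big)^2\qquad\text{and}\qquad\frac{2p\operatorname{Var}(w_1)}{(1+p)^2}.\tag{18}$$
The second is not constant in $p$, which settles the linearized scheme.

For the weighted scheme, take $p\le1/3$. On $\{w_1\le p,\ w_2\ge1\}$ the difference inside the expectation is at least $1/4$. Hence $\mathbb P(w_1\le p)\,\mathbb P(w_1\ge1)\le16p/\vartheta^2$, and $\mathbb P(w_1\ge1)>0$ because the mean is one. So $Z_i=1/w_i$ satisfies, for some constant $K_0$,
$$\mathbb P(Z_i>x)\le K_0/x\qquad\text{for all }x>0.\tag{19}$$

**Blocks with nuisance contrasts.** Fix $\ell\ge3$. Observe $y_{jk}=\theta+\alpha_{jk}+u_{jk}$ for $j\le m$ and $k\le\ell$, where the $\alpha_{jk}$ are unknown and $\sum_k\alpha_{jk}=0$ for each $j$. The target is $\theta$. Add $m(\ell-2)$ observations of one unrelated mean, so that $q/n\to1/2$. Rescaling the parameters ensures $\|A_i\|\le1$ and changes no ratio. The estimator $\hat\theta$ is the average of the $y_{jk}$, the largest leverage is $1-1/\ell+1/(m\ell)$, and A3 holds.

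Minimizing the weighted sum of squares over the $\alpha_{jk}$ gives $\theta^*=\sum_jW_j\bar y_j/\sum_jW_j$. Here $\bar y_j$ is the mean of block $j$, and $W_j$ is the harmonic mean of its $\ell$ weights. By the central limit theorem and Slutsky's lemma, the ratio is $\operatorname{Var}(W)/(\mathbb EW)^2$, where
$$W=1/\bar Z\le\bar w,\qquad\bar Z=\ell^{-1}\sum_{k\le\ell}Z_k,\qquad\bar w=\ell^{-1}\sum_{k\le\ell}w_k .$$
It remains to show that (19) forces this ratio to vanish as $\ell\to\infty$.

If $\mathbb EZ_1<\infty$, then $W\to1/\mathbb EZ_1$ almost surely. The convergence also holds in $L^2$, because $W\le\bar w$ and $\bar w$ converges in $L^2$.

If $\mathbb EZ_1=\infty$, set $z_\ell=\mathbb E\min(Z_1,\ell)$, which tends to infinity. By (19), $z_\ell\le1+K_0\log\ell$ and $\mathbb E\min(Z_1,x)^2\le2K_0x$. Truncate the $Z_k$ at $\ell z_\ell$, for $\ell$ large enough that $z_\ell\geq1$. This changes $\bar Z$ with probability at most $K_0/z_\ell$. The truncated average has mean in $[z_\ell,\,z_\ell+K_0\log z_\ell]$ and variance at most $2K_0z_\ell$. Hence $z_\ell W\to1$ in probability.

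To upgrade this to $L^2$, apply Chernoff's bound to the variables $\min(Z_k,\ell)$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. It gives
$$\mathbb P(z_\ell W>2)=\mathbb P(\bar Z<z_\ell/2)\le e^{-z_\ell^2/(16K_0)}.$$
Since $W^2\le2+2(\bar w-1)^2$,
$$\mathbb E\big[z_\ell^2W^2\,;\ z_\ell W>2\big]\le2z_\ell^2\big\{e^{-z_\ell^2/(16K_0)}+\operatorname{Var}(w_1)/\ell\big\}\to0 .$$
Therefore $z_\ell W\to1$ in $L^2$.

In both cases $\operatorname{Var}(W)/(\mathbb EW)^2\to0$. For a large fixed $\ell$ the ratio differs from $\vartheta^{-2}$, a contradiction. ∎
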